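# THE ACCURACY ATTAINABLE IN POLYNOMIAL TIME FOR MONOTONE MIXED HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS WITH INEXACT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given exact data, the homogeneous model of Petra and Potra either solves a monotone mixed horizontal linear complementarity problem or certifies its infeasibility. We determine how far such a guarantee can be extended to data with worst-case errors of size $\delta$. Suppose that the coefficient matrix has norm at most one and that the true problem has a solution in the unit ball. Let $\sigma,\omega\in[\delta,1/16]$ be given lower bounds on the smallest singular values of the coefficient matrix and of its block of free columns. We compute in polynomial time a complementary point whose residual in the true problem is $O(\delta/\sqrt{\sigma\omega})$. We prove that this is optimal up to an absolute constant unless P = NP, although exhaustive search attains $4\delta$. Unless NP = coNP, the same threshold applies when a certificate excluding solutions in the unit ball is accepted in place of a point. Without assumptions on conditioning, the attainable residual is of order $\delta$ for the standard form, $\sqrt\delta$ for the horizontal form, and $1$ for the mixed horizontal form.

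**Key words.** mixed horizontal LCP, homogenization, inexact data, hardness of approximation

**AMS subject classifications.** 90C33, 90C60, 68Q17

## 1. Introduction

Let $A,B\in\mathbb R^{(n+m)\times n}$, $C\in\mathbb R^{(n+m)\times m}$, and $b\in\mathbb R^{n+m}$. The mixed horizontal linear complementarity problem (MLCP) asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ such that

$$xs=0,\quad Ax+Bs+Cy=b,\quad x,s\ge0, \tag{1.1}$$

where the product $xs$ is taken entry by entry. When $m=0$ we speak of a horizontal problem (HLCP). The problem is *monotone* if

$$u^Tv\ge0\quad\text{whenever}\quad Au+Bv+Cw=0. \tag{1.2}$$

A monotone problem in standard form (SLCP), in which we also allow free variables, reads

$$xs=0,\quad [s\,;0]=M[x\,;y]+b,\quad x,s\ge0, \tag{1.3}$$

with $M$ positive semidefinite but not necessarily symmetric.

These formulations are usually regarded as interchangeable, since each can be converted into the others [2, 12]. The conversion to standard form may destroy sparsity, however. Petra and Potra [16] therefore extended the homogeneous model of Andersen and Ye [1] so that it acts on (1.1) itself. Their model uses the orthogonal projection onto the kernel of $[A\ B\ C]$, and its central path leads to a solution or to a certificate of infeasibility. Besides monotonicity, their theory needs only that $C$ have full column rank, which implies that $[A\ B\ C]$ has full row rank [16, Assumption 2.2 and Lemma 2.6].

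A solver normally receives rounded or measured data, while the user wants an answer to the underlying problem. We ask how much of the guarantee of [16] can be kept in this situation, by their model or by any other method. As in [16, Section 8.2], a point is judged by its complementarity gap and its residual. Here the residual refers to the true data.

Normalize $\|[A\ B\ C]\|\le1$, assume that the true problem has a solution in the unit ball, and let $\delta$ bound the data errors. We quantify the two rank conditions by lower bounds $\sigma$ and $\omega$ on the smallest singular values of $[A\ B\ C]$ and $C$. For $\delta\le\sigma,\omega\le1/16$, and also for horizontal problems with $\omega=1$, we prove the following.

- Unless P = NP, no polynomial-time algorithm guarantees both a gap of at most $c\delta/\sigma$ and a residual of at most $c\delta/\sqrt{\sigma\omega}$. The constant $c>0$ is absolute. This holds even for sparse problems with entrywise relative errors whose rounded data are again monotone.
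- Both thresholds are sharp. Given $\delta,\sigma,\omega$, one can find in polynomial time a point with gap at most $6\delta/\sigma$ and residual at most $4\delta$. One can also find a point with zero gap and residual at most $22\delta/\sqrt{\sigma\omega}$.
- Without the assumption on the solution, the same method returns these points or a certificate that the unit ball contains no solution. Below the two thresholds, no system of efficiently checkable certificates provides this alternative, unless NP = coNP.

On a horizontal example, the model of [16] never reaches a residual below $\delta/(36\sigma)$. For horizontal problems its loss of accuracy can thus be reduced from at least order $1/\sigma$ to order $1/\sqrt\sigma$, and no further unless P = NP. The standard form suffers no such loss, so the three formulations cease to be equivalent when the data are inexact.

The closest earlier work is the theory of linear programming with approximate data due to Renegar [17], Vera [18], and Filipowski [11]. It provides efficient algorithms that need little more precision than is necessary to determine an answer. Our lower bound shows that monotone horizontal problems behave differently. A residual $\varepsilon$ is determined by data with errors of order $\varepsilon$, but without a bound on conditioning an efficient algorithm needs errors of order $\varepsilon^2$.

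A square root also appears in the error bound of Mangasarian and Shiau [15], and accuracy thresholds for inexact input are studied by Bastounis, Hansen, and Vlačić [4]. Those results concern the distance to the solution set rather than the residual. NP-hardness is known for nonmonotone problems [5] and for their robust counterparts [19]. The robustness of matrix classes under interval uncertainty is treated in [13]. We are not aware of an earlier computational lower bound on the residual attainable for monotone linear problems.

Section 2 fixes the error model and examines the standard form and the model of [16]. The hard problems are constructed in Section 3, and the lower bounds are derived in Section 4. Section 5 gives the matching algorithm, and Section 6 contains final comments.

We write $[u\,;v]$ for a stacked column vector and $e$ for a vector of ones. We abbreviate $\mathcal A=[A\ B\ C]$ and $z=[x\,;s\,;y]$. Vector norms are Euclidean and matrix norms are spectral. Algorithms are deterministic, and their running time is measured against the binary length of the rational input.

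## 2. Inexact data

For $\sigma,\omega\in[0,1]$, let $\mathcal D(\sigma,\omega)$ be the set of data $d=(\mathcal A,b)$, of all dimensions, that satisfy (1.2) and

$$\|\mathcal A\|\le1,\qquad \|\mathcal A^Tp\|\ge\sigma\|p\|\ \text{ for all }p,\qquad \|Cw\|\ge\omega\|w\|\ \text{ for all }w. \tag{2.1}$$

Taking $\sigma=0$ or $\omega=0$ drops the corresponding assumption. For a horizontal problem the last condition is void, and we take $\omega=1$. Let $\mathcal D^*(\sigma,\omega)$ consist of the members of $\mathcal D(\sigma,\omega)$ that have a solution with $\|z\|\le1$. Any other radius can be reduced to one by scaling $b$.

DEFINITION 2.1. *Let $0<\delta\le1$. Rational data $\tilde d=(\tilde{\mathcal A},\tilde b)$ are a $\delta$-approximation of $d$ if $\|\tilde{\mathcal A}-\mathcal A\|\le\delta$ and $\|\tilde b-b\|\le\delta$. A point $z$ is a $(\mu,\varepsilon)$-solution of $d$ if*

$$x,s\ge0,\qquad x^Ts\le\mu,\qquad \|\mathcal Az-b\|\le\varepsilon.$$

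Throughout we put

$$\bar\sigma=\max\{\sigma,\delta\},\qquad\bar\omega=\max\{\omega,\delta\}.$$

We use the following known result.

LEMMA 2.2 (cf. [6, Theorem 3.1.6] and [14]). *If $M$ and $b$ are rational and $M$ is positive definite, then (1.3) has a unique solution, which can be computed exactly in polynomial time.*

The cited results treat $m=0$. The general case follows by eliminating $y$, since Schur complements of a positive definite matrix are positive definite.

For the standard form, classical Tikhonov regularization (see [6, Chapter 5]) gives a residual proportional to the data error. We include the argument for comparison.

LEMMA 2.3. *Suppose that the monotone SLCP (1.3) has a solution with $\|[x^*;y^*]\|\le1$. From rational $\delta,\tilde M,\tilde b$ with $\|\tilde M-M\|\le\delta$ and $\|\tilde b-b\|\le\delta$, a $(0,16\delta)$-solution can be computed in polynomial time.*

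*Proof.* The matrix $M'=\tilde M+2\delta I$ satisfies $\xi^TM'\xi\ge\delta\|\xi\|^2$ for all $\xi$, and $\|M'-M\|\le3\delta$. Solve (1.3) with data $(M',\tilde b)$, and write $\xi=[x\,;y]$ and $\xi^*=[x^*;y^*]$. Since both points are complementary,

$$0\ge(x-x^*)^T(s-s^*)=(\xi-\xi^*)^T\big(M'(\xi-\xi^*)+(M'-M)\xi^*+\tilde b-b\big)\ge\delta\|\xi-\xi^*\|^2-4\delta\|\xi-\xi^*\|.$$

Hence $\|\xi\|\le5$, and the residual is at most $3\delta\|\xi\|+\delta\le16\delta$. □

The homogeneous model of [16] introduces a complementary pair $(\tau,\kappa)$ and one nonlinear equation. It replaces the linear equations by $\mathcal Az-\tau b=0$ and proposes $z/\tau$ as a solution. It starts from $z^0=[e\,;e\,;0]$ and $\tau^0=\kappa^0=1$. When it is applied to $\tilde d$, every point of its central path [16, (6.2)] and every iterate of [16, Algorithm 1] satisfies

$$x,s>0,\quad\tau>0,\quad\tilde{\mathcal A}z-\tau\tilde b=\nu(\tilde{\mathcal A}z^0-\tilde b)\quad\text{for some }\nu\in\mathbb R. \tag{2.2}$$

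LEMMA 2.4. *Let $0<\delta\le\sigma\le1/16$ be rational. There is an HLCP $d\in\mathcal D^*(\sigma,1)$ with $n=2$ and a monotone $\delta$-approximation $\tilde d$ such that (2.2) implies $\|\mathcal Az/\tau-b\|>\delta/(36\sigma)$.*

*Proof.* Take $\tilde{\mathcal A}=\mathcal A$ and

$$A=0,\quad B=\begin{bmatrix}1/2&0\\1/2&2\sigma\end{bmatrix},\quad b=\frac14\begin{bmatrix}1\\1\end{bmatrix},\quad\tilde b=\frac14\begin{bmatrix}1\\1-\delta\end{bmatrix}.$$

We have $\|B\|\le1$ and $\det B=\sigma$, so (1.2) and (2.1) hold. The point $x=0$, $s=[1/2\,;0]$ solves $d$.

Put $\theta=\nu/\tau$. Then (2.2) gives $s/\tau=\theta e+(1-\theta)B^{-1}\tilde b$. The second entry of $B^{-1}\tilde b$ is $-\delta/(8\sigma)$, so $s>0$ forces $\theta>\delta/(8\sigma+\delta)\ge\delta/(9\sigma)$. The first entry of $\mathcal Az/\tau-b$ equals $\theta/4$. □

In this example the model ends with a certificate of infeasibility, which is correct for $\tilde d$ but not for $d$.

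## 3. A family of monotone problems

In this section we fix rational numbers $0<\delta\le\sigma\le1/16$. In the *mixed case* we also fix a rational $\omega\in[\delta,1/16]$. In the *horizontal case* we set $\omega=1$.

A 3CNF-5 formula is a Boolean formula in conjunctive normal form in which each clause involves three distinct variables and each variable occurs in five clauses. Let $\varphi$ be such a formula, with $k$ variables and $l=5k/3$ clauses. Let $P_+,P_-\in\{0,1\}^{l\times k}$ record the unnegated and the negated occurrences. The matrices $[P_+\ P_-]$ and $P_++P_-$ have row sums three and column sums at most five. Therefore

$$\|[P_+\ P_-]\|\le4,\qquad\|P_++P_-\|\le4. \tag{3.1}$$

Choose integer powers of two $\alpha,h,g$ with

$$\frac1{4\sqrt k}<\alpha\le\frac1{2\sqrt k},\qquad\frac18\sqrt{\frac\delta\sigma}<h\le\frac14\sqrt{\frac\delta\sigma},\qquad\frac1{16}\sqrt{\frac\delta\omega}<g\le\frac18\sqrt{\frac\delta\omega}. \tag{3.2}$$

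In particular, $h\le1/4$ and $g\le1/8$.

The complementary variables form five blocks, with $x_j,s_j\in\mathbb R^k$ for $j=1,2,3$ and $x_j,s_j\in\mathbb R^l$ for $j=4,5$. For $a\in\{0,1\}^k$ and $\gamma\in\{1,1-\delta\}$ consider the equations

$$s_1=\alpha e, \tag{3.3a}$$

$$s_1+8\sigma s_2-\delta x_2=\alpha(e-\delta a), \tag{3.3b}$$

$$s_3-x_3+2hx_2=\alpha h\,e, \tag{3.3c}$$

$$s_4-8g^2x_4+\gamma x_5-g(P_+x_3+P_-s_3)=-\alpha gh\,e, \tag{3.3d}$$

$$s_5-\gamma x_4=0. \tag{3.3e}$$

In the mixed case we add free variables $y_1,y_2\in\mathbb R^l$ and the equations

$$x_4-8\omega y_1=0, \tag{3.3f}$$

$$y_2-\gamma y_1=0. \tag{3.3g}$$

Let $d(a,\gamma)$ be the data obtained by dividing all the equations by four, and set

$$\tilde d_\varphi=d(0,1).$$

As in the hardness proofs for nonmonotone problems [5], complementary pairs represent Boolean choices. The difficulty here is to keep the problem monotone. Equations (3.3a) and (3.3b) are nearly parallel, and their difference ties $x_2$ to an assignment $a$ that rounding erases. Equation (3.3c) turns $x_2$ into the values of the literals. By (3.3d), a violated clause must be absorbed by $x_4$, and the uncertainty in $\gamma$ makes this visible in the residual. The couplings $h$ and $g$ are as large as the following proof of monotonicity permits, which is the source of the square roots.

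LEMMA 3.1. *For all $a\in\{0,1\}^k$ and $\gamma\in\{1,1-\delta\}$ the following hold.*

*(i) $d(a,\gamma)\in\mathcal D(\sigma,\omega)$, and its matrix has at most six nonzeros in each row and column.*

*(ii) If $a$ satisfies $\varphi$, then $d(a,\gamma)\in\mathcal D^*(\sigma,\omega)$.*

*(iii) $\tilde d_\varphi$ is feasible and is a $\delta$-approximation of $d(a,\gamma)$. Each entry of $d(a,\gamma)$ equals the corresponding entry of $\tilde d_\varphi$ multiplied by $1$ or $1-\delta$.*

*Proof.* (i) The count of nonzeros can be read from (3.3). To prove monotonicity, let $[u\,;v\,;w]$ lie in the kernel and put $\beta=\|[u_3\,;v_3]\|$. Equations (3.3a)–(3.3c) give $v_1=0$, $v_2=\delta u_2/(8\sigma)$, and $u_3-v_3=2hu_2$. Thus

$$u_1^Tv_1+u_2^Tv_2+u_3^Tv_3=\frac\delta{8\sigma}\|u_2\|^2+\frac{\beta^2}2-2h^2\|u_2\|^2\ge\frac{\beta^2}2.$$

In the remaining two blocks the terms containing $\gamma$ cancel. By (3.1),

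$$u_4^Tv_4+u_5^Tv_5=8g^2\|u_4\|^2+g\,u_4^T(P_+u_3+P_-v_3)\ge8g^2\|u_4\|^2-4g\beta\|u_4\|\ge-\frac{\beta^2}2.$$

Adding the two inequalities proves (1.2).

We verify (2.1) on the matrix of (3.3), before the division by four. Replacing each block by its norm yields a nonnegative matrix whose row and column sums are at most four. Hence the matrix of (3.3) has norm at most four.

Next, select the columns of $s_1,\dots,s_5$, followed in the mixed case by those of $x_4$ and $y_2$. The resulting square matrix is block diagonal, with blocks

$$\begin{bmatrix}I&0\\I&8\sigma I\end{bmatrix}\qquad\text{and}\qquad I+E.$$

The first block consists of copies of a $2\times2$ matrix with determinant $8\sigma$ and norm at most two. Its smallest singular value is therefore at least $4\sigma$. The nonzeros of $E$ lie in the rows (3.3d), (3.3e) and in the columns of $s_3$, $x_4$. Consequently $E^2=0$ and $\|E\|\le4g+8g^2+1\le2$. Thus $\|(I+E)^{-1}\|=\|I-E\|\le3$, and the smallest singular value of the second block is at least $1/3\ge4\sigma$. Restoring the other columns preserves the bound $4\sigma$.

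In the mixed case, the nonzero rows of the free columns form the matrix

$$\begin{bmatrix}-8\omega I&0\\-\gamma I&I\end{bmatrix}.$$

By the same determinant argument, its smallest singular value is at least $4\omega$. Division by four now gives (2.1).

(ii) Set

$$s_1=\alpha e,\quad x_2=\alpha a,\quad x_3=\alpha ha,\quad s_3=\alpha h(e-a),\quad s_4=\alpha gh\big(P_+a+P_-(e-a)-e\big),$$

and let all other variables vanish. This point satisfies (3.3) and $xs=0$. Each clause has between one and three true literals, so $0\le s_4\le2\alpha gh\,e$. The squared norm of the point is at most

$$\alpha^2(2k+h^2k+4g^2h^2l)\le4\alpha^2k\le1.$$

(iii) The entrywise statement is clear. The entries containing $\gamma$ lie in distinct rows and columns, so the two matrices differ by at most $\delta/4$ in norm. The right-hand sides differ by $\alpha\delta\|a\|/4\le\delta/8$. For feasibility, take $s_1=\alpha e$, $x_3=\alpha h\,e$, and $s_3=2\alpha h\,e$. Let all other variables except $s_4$ vanish. Then (3.3d) determines $s_4\ge0$. □

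The next lemma extracts an assignment from any point that is accurate for both values of $\gamma$.

LEMMA 3.2. *Let $a\in\{0,1\}^k$, and let $z$ be a $(\mu,\varepsilon)$-solution of both $d(a,1)$ and $d(a,1-\delta)$. Declare the $i$th variable true if $[x_3]_i>[s_3]_i$, and false otherwise. Then the set $J$ of clauses violated by this assignment satisfies*

$$\sqrt{\frac{|J|}k}\le128\sqrt{\frac{\sigma\mu}\delta}+4224\,\frac{\varepsilon\sqrt{\sigma\omega}}\delta. \tag{3.4}$$

*Proof.* For each value of $\gamma$, the residual of (3.3) has norm at most $4\varepsilon$. In the horizontal case, subtracting the two residuals of (3.3e) gives $\delta\|x_4\|\le8\varepsilon$. In the mixed case, subtracting those of (3.3g) gives $\delta\|y_1\|\le8\varepsilon$. Then (3.3f) yields $\|x_4\|\le64\omega\varepsilon/\delta+4\varepsilon$. Since $\delta\le\omega$, in both cases

$$\|x_4\|\le68\,\omega\varepsilon/\delta. \tag{3.5}$$

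Let $r$ be the left-hand side of (3.3d) minus its right-hand side, for $\gamma=1$. Since $s_4,x_5\ge0$,

$$\alpha h\,e\le P_+x_3+P_-s_3+r/g+8gx_4. \tag{3.6}$$

Let $p$ be the entrywise minimum of $x_3$ and $s_3$, so that $\|p\|^2\le x_3^Ts_3\le\mu$. In a violated clause, every unnegated variable has $[x_3]_i=p_i$, and every negated variable has $[s_3]_i=p_i$. Hence $P_+x_3+P_-s_3$ and $(P_++P_-)p$ agree on $J$.

Restrict (3.6) to $J$ and take norms. Using (3.1), (3.2), and (3.5), we obtain

$$\alpha h\sqrt{|J|}\le4\sqrt\mu+\frac{4\varepsilon}g+8g\|x_4\|\le4\sqrt\mu+(64+68)\,\varepsilon\sqrt{\frac\omega\delta}.$$

Finally, $\alpha h>\sqrt{\delta/\sigma}/(32\sqrt k)$, which gives (3.4). □

## 4. Lower bounds for solutions and certificates

We need the following consequence of the PCP theorem [3].

THEOREM 4.1 (cf. Proposition 2.1.2 of [10]). *There are a constant $\eta>0$ and a polynomial-time map from Boolean formulas to 3CNF-5 formulas with the following properties. The image of a satisfiable formula is satisfiable. In the image of an unsatisfiable formula, every assignment violates at least a fraction $\eta$ of the clauses.*

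We may take $\eta$ rational. Fix an absolute constant $c>0$ such that

$$128\sqrt c+4224\,c<\sqrt\eta. \tag{4.1}$$

THEOREM 4.2. *Fix rational numbers $\delta\in(0,1/16]$ and $\sigma,\omega\in[0,1/16]$, and put*

$$\mu_0=\frac{c\,\delta}{\bar\sigma},\qquad\varepsilon_0=\frac{c\,\delta}{\sqrt{\bar\sigma\bar\omega}}. \tag{4.2}$$

*Unless* P = NP, *no polynomial-time algorithm returns a $(\mu_0,\varepsilon_0)$-solution of $d$ whenever it is given a $\delta$-approximation of $d\in\mathcal D^*(\sigma,\omega)$. The same is true for horizontal problems, with $\omega=1$.*

*Both statements remain true under all of the following restrictions:*

*(i) the input is feasible and itself belongs to $\mathcal D(\sigma,\omega)$;*

*(ii) its matrix has at most six nonzeros in each row and column;*

*(iii) the error in each input entry is at most $\delta$ times the absolute value of that entry.*

*Proof.* Since $\mathcal D(\bar\sigma,\bar\omega)\subseteq\mathcal D(\sigma,\omega)$, we may assume that $\sigma=\bar\sigma$ and $\omega=\bar\omega$. Section 3 then applies.

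Suppose that such an algorithm exists, and let $\varphi$ be a formula produced by Theorem 4.1. The data $\tilde d_\varphi$ can be computed in polynomial time. Run the algorithm on them, and reject if it does not return a point within its time bound. Otherwise form the assignment of Lemma 3.2, and accept exactly when it violates fewer than $\eta l$ clauses. The image of an unsatisfiable formula is never accepted.

Now suppose that $a$ satisfies $\varphi$. By Lemma 3.1, both $d(a,1)$ and $d(a,1-\delta)$ belong to $\mathcal D^*(\sigma,\omega)$. The same input $\tilde d_\varphi$ approximates both and meets (i)–(iii). The output is therefore a $(\mu_0,\varepsilon_0)$-solution of both problems. By (3.4) and (4.1), $|J|<\eta k\le\eta l$, so the procedure accepts. It thus decides satisfiability in polynomial time. □

The theorem covers every polynomial-time method. It applies in particular to other homogeneous models, to other ways of computing the projection in [16], and to rescaling or conversion to standard form.

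The errors can be those of ordinary rounding. If $\delta,\sigma,\omega$ are powers of two, then every nonzero entry of $\tilde d_\varphi$ is a signed power of two. Take $\delta=2^{-q-2}$. Rounding $d(a,\gamma)$ to the nearest binary floating-point numbers with $q$ significant digits and unrestricted exponent then gives exactly $\tilde d_\varphi$.

We turn to certificates. The main property of the model of [16] is that it supplies a certificate whenever it does not supply a solution [16, Theorem 4.3]. For inexact data we ask less of a certificate than a proof of infeasibility. It need only exclude solutions in the unit ball.

DEFINITION 4.3. *A certificate system for $(\delta,\sigma,\omega)$ is a set $\mathcal L$ of inputs that belongs to* NP *and contains no $\delta$-approximation of a member of $\mathcal D^*(\sigma,\omega)$. The members of $\mathcal L$ are called certified.*

THEOREM 4.4. *Let the parameters be as in Theorem 4.2, in either the mixed or the horizontal case, and assume that* NP ≠ coNP. *For every certificate system there is an uncertified input $\tilde d\in\mathcal D(\sigma,\omega)$, horizontal in the horizontal case, with the following property. No point is a $(\mu_0,\varepsilon_0)$-solution of all members of $\mathcal D(\sigma,\omega)$ of which $\tilde d$ is a $\delta$-approximation.*

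*Proof.* Use the construction of Section 3 with $\bar\sigma$ and $\bar\omega$, for a formula $\varphi$ produced by Theorem 4.1. If the original formula is satisfiable, then $\tilde d_\varphi\notin\mathcal L$ by Lemma 3.1. If it is unsatisfiable, then Lemma 3.2 and (4.1) show that $d(0,1)$ and $d(0,1-\delta)$ have no common $(\mu_0,\varepsilon_0)$-solution. Were the theorem false for $\mathcal L$, this would force $\tilde d_\varphi\in\mathcal L$. Unsatisfiability would then reduce to membership in $\mathcal L$, giving NP = coNP. □

## 5. A method that attains the bounds

In this section $\delta\in(0,1]$ and $\sigma,\omega\in[0,1]$ are rational and form part of the input. We assume that $\tilde d$ is a $\delta$-approximation of at least one $d\in\mathcal D(\sigma,\omega)$. The problem $\tilde d$ itself may be infeasible or nonmonotone.

As in robust least squares [9], we control the unknown residual by the computable bound

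$$\|\mathcal Az-b\|\le\rho(z):=\|\tilde{\mathcal A}z-\tilde b\|+\delta\|z\|+\delta. \tag{5.1}$$

The method has two stages. The first minimizes

$$f(z)=\bar\sigma\delta\,x^Ts+\|\tilde{\mathcal A}z-\tilde b\|^2+2\delta^2\|z\|^2\quad\text{subject to}\quad x,s\ge0. \tag{5.2}$$

Convexification by a squared residual is a classical device [7]. The weights in (5.2) come from the projection used in [16], which now enters only the analysis.

LEMMA 5.1. *The function $f$ is strictly convex, and the following hold.*

*(i) If $\|z^*\|\le1$ and $z^*$ solves a problem of which $\tilde d$ is a $\delta$-approximation, then $f(z^*)\le6\delta^2$.*

*(ii) If $x,s\ge0$ and $f(z)\le6\delta^2$, then $x^Ts\le6\delta/\bar\sigma$ and $\rho(z)\le4\delta$.*

*Proof.* If $\sigma\le\delta$, strict convexity follows from $x^Ts\ge-\|z\|^2/2$. Otherwise, write $z=\bar z+z'$, where $\bar z$ is the orthogonal projection of $z$ onto $\operatorname{Ker}\mathcal A$. Then $\bar x^T\bar s\ge0$ and $\sigma\|z'\|\le\|\mathcal Az\|$. Hence

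$$x^Ts\ge x^Ts-\bar x^T\bar s=\tfrac12\big((x+\bar x)^Ts'+(s+\bar s)^Tx'\big)\ge-\|z\|\,\|z'\|.$$

It follows that

$$\sigma\delta\,x^Ts\ge-\delta\|z\|\big(\|\tilde{\mathcal A}z\|+\delta\|z\|\big)\ge-\|\tilde{\mathcal A}z\|^2-\tfrac54\delta^2\|z\|^2.$$

The quadratic part of $f$ is therefore at least $\frac34\delta^2\|z\|^2$.

Statement (i) follows from $\|\tilde{\mathcal A}z^*-\tilde b\|\le2\delta$. In (ii), all three terms of $f$ are nonnegative, which gives the bound on $x^Ts$. The Cauchy–Schwarz inequality gives

$$\|\tilde{\mathcal A}z-\tilde b\|+\delta\|z\|\le\sqrt{3/2}\,\sqrt{f(z)}\le3\delta.\qquad\square$$

If $d\in\mathcal D^*(\sigma,\omega)$, then minimizing $f$ over each of the $2^n$ complementarity patterns yields a $(0,4\delta)$-solution. The data thus contain enough information for a residual of order $\delta$, and the additional loss in Theorem 4.2 is purely computational.

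The second stage removes the gap. The natural direction of search is a regularization of $\operatorname{Ker}\mathcal A$, but this kernel is unknown. We use it only to bound the inertia of the known quadratic form

$$\Theta(z)=25\lambda\,x^Ts-\|\tilde{\mathcal A}z\|^2-\delta^2\|z\|^2,\qquad\lambda=\delta/\bar\omega. \tag{5.3}$$

LEMMA 5.2. *The form $\Theta$ is positive definite on some subspace of dimension $n$.*

*Proof.* If $\omega\le\delta$, then $\lambda=1$. Since $\|\tilde{\mathcal A}\|\le2$, we have $\Theta([u\,;u\,;0])\ge15\|u\|^2$, which settles this case.

Suppose that $\omega>\delta$, so that $\lambda<1$. Let $[u\,;v\,;w]$ be a nonzero element of $\operatorname{Ker}\mathcal A$, and put $\beta=\|[u\,;v]\|$. By (2.1), $\|w\|\le\beta/\omega$, and in particular $\beta>0$. Define

$$z=[u+\lambda v\,;\,v+\lambda u\,;\,w]. \tag{5.4}$$

Monotonicity gives $x^Ts=(1+\lambda^2)u^Tv+\lambda\beta^2\ge\lambda\beta^2$. Moreover,

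$$\delta\|z\|\le\delta\big((1+\lambda)\beta+\beta/\omega\big)<3\lambda\beta,\qquad\|\tilde{\mathcal A}z\|\le\|\mathcal Az\|+\delta\|z\|<4\lambda\beta.$$

Thus $\Theta(z)>0$. The linear map (5.4) is therefore injective on $\operatorname{Ker}\mathcal A$, whose dimension is at least $n$. □

---

**Algorithm 1.** Solution of an MLCP from inexact data

1. Compute the minimizer $\hat z$ of (5.2). If $f(\hat z)>6\delta^2$, return $\hat z$ as a certificate and stop.
2. Compute a matrix $W=[U\,;V\,;Y]$ with $n$ columns, partitioned like $z$, such that $\Theta(Wp)>0$ for all $p\ne0$.
3. Solve the SLCP $\;xs=0,\ \ s=\hat s+VU^{-1}(x-\hat x),\ \ x,s\ge0$.
4. Return $\hat z$ and $z=\hat z+WU^{-1}(x-\hat x)$.

---

THEOREM 5.3. *Suppose that $\tilde d$ is a $\delta$-approximation of some member of $\mathcal D(\sigma,\omega)$. Then Algorithm 1 is well defined, runs in polynomial time, and has one of two outcomes.*

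*(i) It returns a certificate, checkable in polynomial time, that no problem of which $\tilde d$ is a $\delta$-approximation has a solution in the unit ball.*

*(ii) It returns a $(6\delta/\bar\sigma,\,4\delta)$-solution $\hat z$ and a $(0,\,22\delta/\sqrt{\bar\sigma\bar\omega})$-solution $z$ of every problem of which $\tilde d$ is a $\delta$-approximation.*

*Proof.* By Lemma 5.1, the optimality conditions of (5.2) form a problem (1.3) with a positive definite matrix. Step 1 is therefore polynomial by Lemma 2.2. If $f(\hat z)>6\delta^2$, then Lemma 5.1(i) gives outcome (i). The certificate is checked by verifying this inequality, the optimality conditions, and the positive definiteness of the Hessian of $f$.

Suppose that $f(\hat z)\le6\delta^2$. The assertion about $\hat z$ follows from Lemma 5.1(ii) and (5.1).

Symmetric Gaussian elimination with pivots of order one and two diagonalizes $\Theta$ by a rational congruence. This takes polynomial time because the entries of the successive Schur complements are quotients of minors (cf. [8]). By Lemma 5.2 and Sylvester's law of inertia, at least $n$ of the resulting diagonal entries are positive. Any $n$ of the corresponding basis vectors form $W$.

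By (5.3), $(Up)^T(Vp)>0$ for all $p\ne0$. Hence $U$ is nonsingular and $VU^{-1}$ is positive definite. Lemma 2.2 applies to Step 3, and its solution $(x,s)$ forms the first two blocks of $z$.

Let $\Delta=z-\hat z$. Since $x^Ts=0$ and $x,s,\hat x,\hat s\ge0$,

$$(x-\hat x)^T(s-\hat s)\le\hat x^T\hat s\le6\delta/\bar\sigma.$$

The vector $\Delta$ lies in the range of $W$, so $\Theta(\Delta)\ge0$. Consequently,

$$\|\tilde{\mathcal A}\Delta\|^2+\delta^2\|\Delta\|^2\le\frac{150\,\delta^2}{\bar\sigma\bar\omega}.$$

Using $\bar\sigma\bar\omega\le1$, we conclude that

$$\rho(z)\le\rho(\hat z)+\|\tilde{\mathcal A}\Delta\|+\delta\|\Delta\|\le4\delta+\frac{\sqrt{300}\,\delta}{\sqrt{\bar\sigma\bar\omega}}\le\frac{22\,\delta}{\sqrt{\bar\sigma\bar\omega}}.\qquad\square$$

Both auxiliary problems are monotone and solvable, so the model of [16] can be applied to them.

Theorems 4.2 and 5.3 describe the whole trade-off between gap and residual in the parameter range of Theorem 4.2. Assume that P ≠ NP and $\varepsilon\ge4\delta$. Up to absolute constants, a $(\mu,\varepsilon)$-solution can be guaranteed in polynomial time exactly when $\mu\gtrsim\delta/\bar\sigma$ or $\varepsilon\gtrsim\delta/\sqrt{\bar\sigma\bar\omega}$. Table 5.1 lists the consequences for $\mu=0$, together with Lemma 2.3.

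| Formulation | Known conditioning | Order of the attainable residual |
|---|---|---|
| SLCP | none | $\delta$ |
| HLCP | $\delta\le\sigma\le1/16$ | $\delta/\sqrt\sigma$ |
| HLCP | none | $\sqrt\delta$ |
| MLCP | $\delta\le\sigma,\omega\le1/16$ | $\delta/\sqrt{\sigma\omega}$ |
| MLCP | $\sigma=1/16$, none for $C$ | $\sqrt\delta$ |
| MLCP | none | $1$ |

TABLE 5.1. *Worst-case residual of a complementary point computable in polynomial time, for normalized monotone problems with a solution in the unit ball. We assume $\delta\le1/16$ and* P ≠ NP.

The fifth row shows that a well-conditioned projection does not suffice. The free variables alone can cost half of the digits.

## 6. Concluding remarks

With exact data, the two rank conditions of [16] are all that is needed to solve a monotone MLCP or to prove it infeasible. With inexact data, the geometric mean of the associated condition bounds $1/\sigma$ and $1/\omega$ is the factor that an efficient method must lose in the worst case, unless P = NP. Two auxiliary monotone problems suffice to lose no more. This does not conflict with the theorems or the experiments of [16], which concern the problem as it is stored.

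Two questions remain open. The first stage of Algorithm 1 preserves sparsity if the residual is introduced as a free variable, but the second uses a basis that may be dense. We do not know whether the optimal accuracy can always be reached through sparse auxiliary problems. Also, our lower bound concerns worst-case errors, and it does not determine the threshold for independent random errors.
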